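\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{\bf Airy Statistics for Brickwork Products of Truncated Unitary Matrices and the Matrix Stochastic Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study products of block-bidiagonal matrices built from independent complex $2n\times 2n$ gates. The gates are right-unitarily invariant and satisfy moment conditions. Examples are Ginibre matrices and truncations of Haar matrices of size $m$ with $\liminf m/n>2$, for which the critical depth is of order $n^2$. At critical depth the Gram matrices of the product converge, in finite-dimensional distributions, to a matrix stochastic heat equation. We prove existence and uniqueness in law for this equation from finitely many point masses, and solve it at any fixed time from the point mass $I\delta_0$. In infinite dimension its logarithmic spectrum is exactly a rescaled Airy line ensemble, and an explicit linear eigenvector flow supplies the rest of the law. Consequently the largest singular values of the blocks of the product have Airy statistics at every finite positive depth-to-width ratio. In dimension one we represent the whole fixed-time profile of the narrow-wedge KPZ equation by the Airy line ensemble, extending the one-point identity of Borodin and Gorin.
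\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

The largest singular values of a product of $M$ independent $n\times n$ matrices are governed by a depth-to-width ratio (DWR). For complex Ginibre factors this ratio is $M/n$, and Akemann, Burda and Kieburg \cite{ABK} and Liu, Wang and Wang \cite{LWW} found three regimes.
\begin{itemize}
\item {\bf Low DWR}: the edge is described by the Airy kernel.
\item {\bf Moderate DWR}: a one-parameter family of critical kernels appears.
\item {\bf High DWR}: the logarithms of the singular values separate and become Gaussian.
\end{itemize}
Ahn \cite{Ahn} proved that the critical edge is universal in a large class of unitarily invariant factors. For truncated unitary factors, Gu and Liu \cite{GL} identified the parameter that replaces $M/n$: an $n\times n$ truncation of a Haar matrix of size $m$ contributes $1/n-1/m$. Citing the last passage model of Berezin and Strahov \cite{BS}, they suggest that matrix products are closely tied to other probabilistic models.

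In these products every factor mixes all coordinates. We ask what becomes of the critical regime when the truncations act locally on a line, as in a lossy optical network or a locally connected linear neural network.

\begin{itemize}
\item {\bf Brickwork product model:} Let $X$ be a random complex $2n\times2n$ matrix, called the gate, with upper $n$ rows $X^+$ and lower $n$ rows $X^-$. Take independent copies $X_{j,r}$, and for $\psi:\mathbb Z\to\mathbb C^{2n}$ put
\begin{equation}
(T_j\psi)(r)=\begin{pmatrix}X^+_{j,r-1}\psi(r-1)\\ X^-_{j,r}\psi(r)\end{pmatrix},\qquad Y_M=T_M\cdots T_1 .
\end{equation}
We write $Y_M(r)$ for the $2n\times 2n$ block of $Y_M$ from site $0$ to site $r$.
\end{itemize}

The critical limit of this model is the matrix stochastic heat equation
\begin{equation}\label{mshe}
\partial_tZ=\tfrac12\partial_x^2Z+Z^{1/2}\,\dot W\,Z^{1/2},
\end{equation}
where $Z(t,x)$ is positive semidefinite and $\dot W$ is a GUE-valued space-time white noise. Our main result is an exact solution of \eqref{mshe} at a fixed time, for the initial condition $I\delta_0$. The closest earlier work is the following.

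\begin{itemize}
\item[(i)] Krajenbrink and Le Doussal \cite{KL} introduced a matrix stochastic heat equation in the physics literature. They found its invariant measure and its classical integrability at weak noise. Related matrix polymers were studied by Arista, Bisi and O'Connell \cite{ABO} and by Barraquand and Ouyang \cite{BO}. We know of no earlier uniqueness theorem or finite-time law for \eqref{mshe} in dimension greater than one.

\item[(ii)] In dimension one, $\log Z$ solves the KPZ equation. Its one-point law was found in \cite{ACQ,SS}. Borodin and Gorin \cite{BG} rewrote the Laplace transform as a multiplicative statistic of the Airy point process. Gorin and Sodin \cite{GS} related this identity to diagonal entries of high powers of a random matrix. Both results concern a single point.

\item[(iii)] The KPZ profile converges to the Airy$_2$ process as $t\to\infty$; see \cite{QS,Vi,Wu}. Our identity holds at each finite $t$.

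\item[(iv)] Scalar lattice models with weak noise converge to the stochastic heat equation \cite{BeG,AKQ,CG}. Our convergence proof follows the martingale method of \cite{BeG}.
\end{itemize}

\noindent\textbf{Notations:}
\begin{itemize}
\item $|\cdot|$ is the Hilbert--Schmidt norm, $\|\cdot\|_b$ is the $L^b$ norm of a random quantity, and $[x]$ is the integer part.
\item $\spec A$ is the decreasing sequence of eigenvalues of $A\ge0$, padded with zeros.
\item $\langle Z,\phi\rangle=\int\Tr Z(x)\phi(x)\,dx$, and $Z_t=Z(t,\cdot)$.
\item $\A_1>\A_2>\cdots$ is the parabolic Airy line ensemble \cite{PS,CH}. For each $y$, the points $\A_k(y)+y^2$ form the determinantal process with the Airy kernel $K_{\mathtt{Ai}}$.
\item Standard complex Gaussian variables satisfy $\E|g|^2=1$. The same normalization is used for complex Brownian motions.
\end{itemize}

\subsection{Main results}

Fix a direction $p\in(0,1)$ and let $q=1-p$. Assume that $XU$ has the law of $X$ for every unitary $U$, and that $\E (X^\pm)^*X^\pm=c_\pm I$ with $0<c_\pm<\infty$. Put
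\[
V^\pm=c_\pm^{-1}(X^\pm)^*X^\pm-I,\qquad V=pV^++qV^-,\qquad \sigma^2=\E|V_{12}|^2 .
\]
We assume that, as $n\to\infty$,
\begin{equation}\label{assume}
0<\sigma\to0,\qquad \E V_{11}V_{22}=o(\sigma^2),\qquad \|V^\pm_{11}\|_b\le C_b\,\sigma\quad\text{for all }b\ge2 .
\end{equation}
The DWR, the spatial scale and the normalized Gram matrix are
\begin{equation}\label{scales}
\Delta_{M,n}=\frac{M\sigma^4}{pq},\qquad \ell=\frac{pq}{\sigma^2},\qquad
A_n(M,r)=\frac{\ell}{2n}\Big(\frac p{c_+}\Big)^r\Big(\frac q{c_-}\Big)^{M-r}Y_M(r)^*Y_M(r).
\end{equation}
For $t>0$ we always write $\kappa=(t/2)^{1/3}$.

\begin{theorem}{\bf(Airy statistics)}\label{thmairy}
Let the gates be right-unitarily invariant and satisfy \eqref{assume}. Suppose that $n\to\infty$ and $\Delta_{M,n}\to t\in(0,\infty)$. Let $\lambda_1(y)\ge\lambda_2(y)\ge\cdots$ be the logarithms of the eigenvalues of $A_n(M,[pM+2\kappa^2\ell y])$. Then
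\[
\kappa^{-1}\big(\lambda_k(y)+t/24\big)\ \Longrightarrow\ \A_k(y),
\]
jointly for finitely many pairs $(k,y)$. In particular, the logarithm of the largest singular value has GUE Tracy--Widom fluctuations.
\end{theorem}

Thus the DWR enters the limit only through a scale and a shift. This differs from the moderate regime of ordinary products, where it changes the kernel.

\begin{remark}\label{examples}
Let $X$ be the $2n\times2n$ truncation of a Haar unitary $U$ of size $m\ge2n$. Then $c_\pm=n/m$, and $V$ is a corner of $U^*JU$, where $J=\frac mn\operatorname{diag}(pI_n,qI_n,0)-I_m$. Since $\Tr J=0$,
\[
\sigma^2=\frac{\Tr J^2}{m^2-1}=\frac{m^2}{m^2-1}\Big(\frac{p^2+q^2}{n}-\frac1m\Big),\qquad \E V_{11}V_{22}=-\frac{\sigma^2}{m}.
\]
Also $V_{11}^\pm$ has the law of $\frac mn\mathrm{Beta}(n,m-n)-1$, whose $L^b$ norm is $O(n^{-1/2})$. So \eqref{assume} holds if $p\ne\frac12$ or $\liminf m/n>2$. It also holds for Ginibre gates, with $\sigma^2=(p^2+q^2)/n$. For $p=\frac12$ we find $\sigma^2\sim\frac1{2n}-\frac1m$, the contribution of one factor in \cite{GL}.
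\end{remark}

We interpret \eqref{mshe} as a martingale problem. Let $\mu=\sum_iU_i\delta_{x_i}$ be a finite sum with $d\times d$ matrices $U_i\ge0$. A \emph{solution from $\mu$} is a continuous random field $Z(t,x)\ge0$ of $d\times d$ matrices on $(0,\infty)\times\mathbb R$ with two properties. First, for $b\ge2$ and $t\le T$,
\begin{equation}\label{mom}
\int\E|Z(t,x)|\,dx\le C_T,\qquad \int\|Z(t,x)\|_b^2\,dx+\sup_x\|Z(t,x)\|_b\le C_{b,T}\,t^{-3/4}.
\end{equation}
Second, for every Hermitian-valued $\phi\in C_c^\infty(\mathbb R)$,
\begin{equation}\label{mart}
\mathcal M_t=\langle Z_t,\phi\rangle-\langle\mu,\phi\rangle-\frac12\int_0^t\langle Z_s,\phi''\rangle\,ds
\end{equation}
is a continuous martingale starting at $0$, with bracket
\begin{equation}\label{bracket}
\int_0^t\!\!\int\Tr\big(Z\phi Z\phi\big)\,dx\,ds .
\end{equation}

\begin{theorem}{\bf(Criticality)}\label{thmcrit}
$\mathtt{(i)}$ For every $d$ and every such $\mu$, a solution exists and is unique in law. Denote the solution from $I_d\delta_0$ by $Z^{(d)}$.

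$\mathtt{(ii)}$ Let the gates be as in Theorem \ref{thmairy}. If $n\to\infty$, $\Delta_{M,n}\to t\in(0,\infty)$ and $(r-pM)/\ell\to x$, then the upper left $d\times d$ corner of $2nA_n(M,r)$ converges in law to $Z^{(d)}(t,x)$. The convergence is joint for finitely many sequences $(M,r)$.
\end{theorem}

The usual solution of the scalar stochastic heat equation satisfies \eqref{mom} by \cite{CD}, so it has the law of $Z^{(1)}$. A corner of a solution is again a solution. Hence the $Z^{(d)}$ can be realized as the corners of one infinite matrix. Following Olshanski and Vershik \cite{OV}, we define its spectrum by
\begin{equation}\label{alpha}
\big(\alpha_k(t,x)\big)_{k\ge1}=\lim_{d\to\infty}\frac1d\spec Z^{(d)}(t,x).
\end{equation}
Lemma \ref{sample} shows that this limit exists in mean square in $\ell^2(\mathbb N)$.

To describe the eigenvectors, let $\alpha_1(x)>\alpha_2(x)>\cdots>0$ be continuous functions. Let $\beta_{kl}$, $k<l$, be independent complex Brownian motions, and put $\beta_{lk}=\overline{\beta_{kl}}$. The \emph{$K$-flow from $x_0$} is the solution $g_1,\dots,g_K\in\mathbb C^d$ of
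\begin{equation}\label{flow}
dg_k=\sum_{l\le K,\ l\ne k}\Big(\omega_{kl}\,g_l\,d\beta_{lk}-\frac12\omega_{kl}^2\,g_k\,dx\Big),\qquad
\omega_{kl}=\frac{\sqrt{\alpha_k\alpha_l}}{\alpha_k-\alpha_l},\qquad x\ge x_0 .
\end{equation}
The $g_k(x_0)$ are independent standard complex Gaussian vectors, and $\alpha$, $\beta$, $g(x_0)$ are independent.

\begin{theorem}{\bf(Exact solution)}\label{thmexact}
Fix $t>0$ and $d\ge1$, and write $\alpha_k(x)=\alpha_k(t,x)$.

$\mathtt{(i)}$ {\bf(Spectrum)} The $\alpha_k$ have continuous versions. As processes in $(k,x)$,
\begin{equation}\label{main}
\log\alpha_k(x)\ \overset{\rm law}{=}\ \kappa\,\A_k\Big(\frac{x}{2\kappa^2}\Big)-\frac t{24}.
\end{equation}

$\mathtt{(ii)}$ {\bf(Eigenvectors)} Let $g^K$ be the $K$-flow from any $x_0\in\mathbb R$. As $K\to\infty$,
\[
\Big(\alpha,\ \sum_{k\le K}\alpha_k\,g_k^K(g_k^K)^*\Big)\ \Longrightarrow\ \big(\alpha,\ Z^{(d)}(t,\cdot)\big)
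\]
in finite-dimensional distributions on $[x_0,\infty)$.

$\mathtt{(iii)}$ {\bf(One-point law)} For every $x$ and every $d\times d$ matrix $U\ge0$,
\begin{equation}\label{laplace}
\E\big[e^{-\Tr UZ^{(d)}(t,x)}\,\big|\,\alpha(t,\cdot)\big]=\prod_{k\ge1}\det\big(I+\alpha_k(x)U\big)^{-1}.
\end{equation}
Hence $\E e^{-\Tr UZ^{(d)}(t,x)}=\det(1-f_UK_{\mathtt{Ai}})_{L^2(\mathbb R)}$, where
\[
f_U(a)=1-\det\big(I+e^{\kappa a-x^2/(2t)-t/24}\,U\big)^{-1}.
\]
\end{theorem}

For $d=1$ the last formula is that of \cite{ACQ,BG}, which our proof does not use. Parts $\mathtt{(i)}$ and $\mathtt{(ii)}$ determine all multi-point distributions of the narrow-wedge KPZ solution $h=\log Z^{(1)}$ at time $t$. They also give an explicit coupling.

\begin{corollary}{\bf(KPZ equation)}\label{corkpz}
There is an absolute constant $C$ such that, for each $t\ge2$, the profile $h(t,\cdot)$ can be coupled with $\A$ so that
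\[
\sup_{y\in\mathbb R}\ \E\Big|\kappa^{-1}\big(h(t,2\kappa^2y)+t/24\big)-\A_1(y)\Big|\le Ct^{-1/3}.
\]
With this centering, no coupling achieves $o(t^{-1/3})$ as $t\to\infty$.
\end{corollary}

\begin{remark}
We do not treat real gates, products with $\Delta_{M,n}\to0$ or $\infty$, or the exact joint law at several times.
\end{remark}

No exact formula for the brickwork product is needed. We show that \eqref{mshe} is also the limit of Brownian motion on triangular matrices. By a theorem of Anker, Bougerol and Jeulin \cite{ABJ}, the logarithms of the squared singular values of that process form a Dyson Brownian motion. The main observation is that its partial Gram matrices satisfy a closed discrete version of \eqref{mshe}, namely \eqref{closed} below. Uniqueness then transfers the Airy line ensemble to \eqref{mshe}, and from there to the products.

Section \ref{sec2} proves Theorem \ref{thmcrit} and constructs the spectrum. Section \ref{sec3} studies the triangular Brownian motion and proves the remaining results.

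\section{Proof of Theorem \ref{thmcrit}}\label{sec2}

For two space-time points write $D=|x-x'|+|t-t'|^{1/2}$. Constants may depend on $b,d,p,\mu$, a time horizon $T$ and the test function. We say that fields $Z_n$ \emph{converge} to $Z$ if $Z_n(t_n,x_n)\Rightarrow Z(t,x)$ jointly for finitely many sequences $(t_n,x_n)\to(t,x)$ with $t>0$.

\subsection{Limits of brickwork products}\label{sec21}

We use the following criterion, which is proved at the end of this subsection.

\begin{lemma}\label{criterion}
Let $Z_n\ge0$ be adapted $d\times d$ matrix fields with these properties.
\begin{itemize}
\item[(a)] The bounds \eqref{mom} hold uniformly in $n$.
\item[(b)] For all $b\geq 2$, $\|Z_n(t,x)-Z_n(t',x')\|_b^2\le C(D^{1/2}+o(1))$, uniformly in $x,x'$ and $t,t'\in[1/T,T]$.
\item[(c)] For each $\phi$ there are martingales $\mathcal M^n$ starting at $0$ such that, for each $t>0$, $\mathcal M_t^n$ is bounded in $L^4$ and differs from \eqref{mart} by $o(1)$ in probability. Its predictable bracket differs from \eqref{bracket} by $o(1)$ in $L^1$. Here both expressions are evaluated at $Z_n$.
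\end{itemize}
Then every subsequence has a further subsequence converging to a solution from $\mu$.
\end{lemma}

Multiplying $X^\pm$ by constants does not change $V^\pm$ or $A_n$, so we take $c_+=p$ and $c_-=q$. Let $\Psi_0$ consist of $2n\times d$ matrices at the sites $r_i=[\ell x_i]$, independent of the gates, with $\Psi_0(r_i)^*\Psi_0(r_i)\to U_i$ in every $L^b$. Put $\Psi_j=Y_j\Psi_0$ and
\[
\eta=\frac{pq}{\ell^2}=\frac{\sigma^2}{\ell}=\frac{\sigma^4}{pq},\qquad
Z_n\Big(j\eta,\frac{r-pj}{\ell}\Big)=\ell\,\Psi_j(r)^*\Psi_j(r).
\]
We extend $Z_n$ as a step function and also write $Z_n[j,r]$ for this value. For lattice functions, $\int dx$ means $\ell^{-1}\sum_r$.

\medskip\noindent\emph{Verification of (a) and (b).}
For a vector $v$, the field $v^*Z_nv$ is the field with $d=1$ and input $\Psi_0v$. By polarization we may therefore assume $d=1$. Unitary invariance gives
\[
Z_n[j+1,r]=p(1+\varepsilon^+_{j,r-1})Z_n[j,r-1]+q(1+\varepsilon^-_{j,r})Z_n[j,r],
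\]
where the pairs $(\varepsilon^+_{j,r},\varepsilon^-_{j,r})$ are independent copies of $(V^+_{11},V^-_{11})$.

Let $P_{j\eta}$ be $\ell$ times the mass function of $(\mathrm{Bin}(j,p)-pj)/\ell$. This variable is centered and has variance $j\eta$. Its characteristic function satisfies
\[
|\widehat P_t(\xi)|\le Ce^{-c(t+\eta)\xi^2}\quad(|\xi|\le\pi\ell),\qquad |1-\widehat P_t(\xi)|\le|\xi|\sqrt t .
\]
For $t\le t'$ it follows that
\begin{equation}\label{fourier}
\big|\widehat P_t(\xi)e^{-i\xi x}-\widehat P_{t'}(\xi)e^{-i\xi x'}\big|\le|\widehat P_t(\xi)|\sqrt{2D|\xi|}.
\end{equation}
Fourier inversion yields, for $t\le t'\le T$,
\begin{equation}\label{kernel}
P_t(x)\le C(t+\eta)^{-3/4},\qquad |P_t(x)-P_{t'}(x')|\le CD^{1/2}(t+\eta)^{-3/4}.
\end{equation}

Duhamel's formula reads $Z_n(t,x)=\mathcal I(t,x)+\mathcal N[G_{t,x}]$. Here $\mathcal I(t,\cdot)=P_t*Z_n(0,\cdot)$, $G_{t,x}(s,y)=P_{t-s}(x-y)\mathbf 1_{s\le t}$, and
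\[
\mathcal N[G]=\frac1\ell\sum_{j,r}Z_n[j,r]\big(p\,G[j+1,r+1]\,\varepsilon^+_{j,r}+q\,G[j+1,r]\,\varepsilon^-_{j,r}\big).
\]
Put $u(t,x)=\sum_iP_t(x-r_i/\ell)$, so that $\|\mathcal I\|_b\le Cu$. Let $f(t)$ be the supremum of $\|Z_n(t,x)\|_b^2/u(t,x)$ over the finitely many sites where $u>0$; elsewhere $Z_n=0$. The sum $\mathcal N[G]$ consists of martingale differences. By \eqref{assume} and the inequalities of Burkholder and Minkowski,
\begin{equation}\label{noise}
\|\mathcal N[G]\|_b^2\le C\sum_{s=\eta,2\eta,\dots}\eta\,f(s-\eta)\,\sup_y|G(s,y)|\int|G(s,y)|\,u(s,y)\,dy .
\end{equation}
Since $\int G_{t,x}(s,y)u(s,y)\,dy=u(t,x)$ for $s\le t$, we obtain
\[
f(t)\le C(t+\eta)^{-3/4}+C\sum_{s<t}\eta\,(t-s)^{-3/4}f(s).
\]
Gronwall's inequality with an integrable singular kernel \cite[Lemma 7.1.1]{He} gives $f(t)\le Ct^{-3/4}$. Together with $\E Z_n\le Cu$, $\int u\,dx\le C$ and \eqref{kernel}, this proves (a).

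For (b), let $1/T\le t\le t'\le T$ and apply \eqref{noise} to $G_{t',x'}-G_{t,x}$. The result is at most a constant times
\[
\big(u(t,x)+u(t',x')\big)\Big(D^{1/2}\!\int_0^t(t-s)^{-3/4}s^{-3/4}ds+\int_t^{t'}(t'-s)^{-3/4}s^{-3/4}ds\Big)\le CD^{1/2}.
\]
The increment of $\mathcal I$ is controlled by \eqref{kernel}. The term $o(1)$ in (b) covers rounding to the lattice.

\medskip\noindent\emph{Verification of (c).}
Return to general $d$, and let $\mathcal M^n$ be the martingale part of the lattice pairing of $Z_n(t,\cdot)$ with $\phi$. The drift is computed from
\[
p\,\phi(x+q/\ell)+q\,\phi(x-p/\ell)-\phi(x)=\tfrac\eta2\phi''(x)+O(\ell^{-3}).
\]
By (a), the accumulated error is $O(\ell^{-1})$ in $L^1$. Polarization and \eqref{noise} give the $L^4$ bound.

A site with state $\Psi$ contributes the martingale increment $\Tr(V\Psi\phi\Psi^*)$, up to an error of conditional $L^2$ norm $O(\sigma\ell^{-2}|Z_n|)$. By unitary invariance, for Hermitian $B$,
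\[
\E(\Tr VB)^2=\sigma^2\Tr B^2+\E[V_{11}V_{22}]\,(\Tr B)^2 .
\]
So the conditional variance of the increment is $\eta\ell^{-1}\big(\Tr(Z_n\phi Z_n\phi)+o(1)|Z_n|^2\big)$. Distinct sites are conditionally independent. Summing and using (a) proves (c).

In particular, Ginibre gates and Lemma \ref{criterion} show that a solution exists for every $\mu$.

\begin{proof}[Proof of Lemma \ref{criterion}]
By (a), some subsequence converges jointly at all rational points with $t>0$. By (b), Fatou's lemma and Kolmogorov's criterion, the limit extends to a continuous field $Z$. Property (b) then gives convergence to $Z$, and Fatou's lemma gives \eqref{mom}.

In \eqref{mart} and \eqref{bracket}, times in $[0,\epsilon]$ contribute $O(\epsilon^{1/4})$ in $L^2$. By (a) and (b), the remaining integrals are approximated in $L^2$ by Riemann sums, uniformly as $n\to\infty$. Thus $\mathcal M^n_t$ and its bracket converge, jointly with the field, to \eqref{mart} and \eqref{bracket}.

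Both $(\mathcal M_t^n)^2$ and the bracket are uniformly integrable. Hence $\mathcal M_t$, and $\mathcal M_t^2$ minus \eqref{bracket}, are martingales of mean zero for $t>0$. In particular $\E\mathcal M_t^2\to0$ as $t\to0$, and Doob's inequality gives continuity at $0$.
\end{proof}

\subsection{Uniqueness}

The noise coefficient in \eqref{mshe} is not Lipschitz near singular matrices. We use self-duality, in the manner of Mytnik \cite{My}. It is available because $\Tr(Z\phi Z\phi)$ is symmetric in $Z$ and $\phi$.

\begin{proof}[Proof of Theorem \ref{thmcrit}]
Let $Z,Z'$ be independent solutions from $\mu,\mu'$, and set $Z_0=\mu$, $Z_0'=\mu'$. By \eqref{mom} and a cutoff, the martingale problem extends to smooth $\phi$ with $\phi,\phi',\phi''$ bounded. Take $\phi=\chi(x/R)I$, where $\chi\geq0$ vanishes near $0$ and equals $1$ outside $[-1,1]$. For large $R$ and $s\le T$ this gives
\[
\E\int_{|x|>R}\Tr Z(s,x)\,dx\le CR^{-2},
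\]
and the same holds for $Z'$. The fields are continuous at positive times and vaguely continuous as measures at time $0$. With the tail bound, independence and \eqref{mom}, this shows that $\langle Z_s,Z'_{s'}\rangle\ge0$ is continuous in probability on $[0,\infty)^2\setminus\{(0,0)\}$.

Fix $s_0\ge0$ and a bounded functional $\Xi$ of $(Z_s)_{s\le s_0}$. Let a superscript $\epsilon$ denote convolution in space with an even, nonnegative, smooth approximate identity. For $s>s_0$ and $s'>0$ put
\[
F_\epsilon(s,s')=\E\big[\Xi\,e^{-\langle Z_s,Z'^{\epsilon}_{s'}\rangle}\big]=\E\big[\Xi\,e^{-\langle Z^\epsilon_s,Z'_{s'}\rangle}\big].
\]
Apply It\^o's formula in each variable, conditioning on the other field. It shows that $F_\epsilon$ is locally Lipschitz. The two Laplacian terms are equal, so almost everywhere
\[
(\partial_s-\partial_{s'})F_\epsilon=\frac12\E\Big[\Xi\,e^{-\langle Z_s,Z'^\epsilon_{s'}\rangle}\int\Big(\Tr\big[(Z_sZ'^\epsilon_{s'})^2\big]-\Tr\big[(Z^\epsilon_sZ'_{s'})^2\big]\Big)dx\Big].
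\]
By independence, removing the mollifier from the first trace costs at most
\[
C\sup_x\|Z(s,x)\|_2^2\ \|Z'_{s'}\|_{L^2(dx\,d\mathbb P)}\ \|Z'^\epsilon_{s'}-Z'_{s'}\|_{L^2(dx\,d\mathbb P)} .
\]
The second trace is treated symmetrically. These bounds tend to zero and are locally bounded in $(s,s')$. Therefore $F_0=\lim F_\epsilon$ satisfies $(\partial_s-\partial_{s'})F_0=0$ in distributions. Being continuous, it depends only on $s+s'$. For $t>s_0$ we conclude that
\begin{equation}\label{duality}
\E\big[\Xi\,e^{-\langle Z_t,\mu'\rangle}\big]=\E\big[\Xi\,e^{-\langle Z_{s_0},Z'_{t-s_0}\rangle}\big].
\end{equation}

For each $\mu'$, fix one solution $Z'$ from Section \ref{sec21}. Then \eqref{duality} gives the Laplace transform of finitely many values of $Z_t$, conditional on the past up to $s_0$, as a fixed function of $Z_{s_0}$. Induction on the number of times proves uniqueness, and hence $\mathtt{(i)}$.

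Consequently the whole sequence converges in Lemma \ref{criterion}. Taking $\Psi_0(0)$ to be the first $d$ columns of $I_{2n}$ proves $\mathtt{(ii)}$.
\end{proof}

\subsection{The spectrum}

Let $\Gamma$ be an array of independent standard complex Gaussian variables, independent of everything else. Let $\Gamma_d$ consist of its first $d$ columns and as many rows as required.

\begin{lemma}\label{sample}
The limit \eqref{alpha} exists in mean square in $\ell^2(\mathbb N)$. Suppose that $A_n(t,x)\ge0$ are random matrices and that, for every $d$, the field $\Gamma_d^*A_n\Gamma_d$ satisfies \eqref{mom} uniformly and converges to $Z^{(d)}$. Then $(\spec A_n,\Gamma_d^*A_n\Gamma_d)$ converges to $(\alpha,Z^{(d)})$. This applies to the matrices in \eqref{scales}.
\end{lemma}

\begin{proof}
The matrices in \eqref{scales} satisfy the hypothesis: take $\Psi_0(0)=\Gamma_d/\sqrt{2n}$ in Section \ref{sec21}.

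The nonzero eigenvalues of $d^{-1}\Gamma_d^*A_n\Gamma_d$ are those of $A_n^{1/2}(d^{-1}\Gamma_d\Gamma_d^*)A_n^{1/2}$. The Hoffman--Wielandt inequality gives, for $t$ in a compact subset of $(0,\infty)$,
\[
\E\big\|d^{-1}\spec\Gamma_d^*A_n\Gamma_d-\spec A_n\big\|_{\ell^2}^2
\le\E\big|A_n^{1/2}(d^{-1}\Gamma_d\Gamma_d^*-I)A_n^{1/2}\big|^2=\frac{\E(\Tr A_n)^2}{d}\le\frac Cd .
\]
The last step uses $\Tr A_n=\E[\Gamma_1^*A_n\Gamma_1\mid A_n]$ and \eqref{mom}. Compare two values of $d$ and let $n\to\infty$. By Fatou's lemma, $d^{-1}\spec Z^{(d)}$ is Cauchy in mean square. Since the bound is uniform in $n$, the limits in $n$ and $d$ can be interchanged, which gives the joint convergence.
\end{proof}

\section{Brownian motion on triangular matrices}\label{sec3}

We use three known facts about the Airy line ensemble.
\begin{itemize}
\item[(A1)] Let $\lambda_1(\tau)\ge\dots\ge\lambda_N(\tau)$ be the eigenvalues of an $N\times N$ Hermitian Brownian motion from $0$, whose entries have variance $\tau$. Then $N^{1/6}\big(\lambda_k(1+2yN^{-1/3})-2\sqrt N-2yN^{1/6}\big)$ converges in law to $\A_k(y)$, locally uniformly in $(k,y)$. See \cite{CH} and \cite[Theorem 2.1]{DOV}.
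\item[(A2)] $\E\sum_ke^{\kappa\A_k(0)}=e^{\kappa^3/12}/(2\sqrt\pi\,\kappa^{3/2})$ for $\kappa>0$. See \cite{Ok,BG}.
\item[(A3)] Almost surely $k^{-2/3}\A_k(y)\to-(3\pi/2)^{2/3}$ as $k\to\infty$, locally uniformly in $y$. This follows from the point location estimates and the modulus of continuity in \cite{DV}.
\end{itemize}

Let $H(\tau)$ be an infinite Hermitian Brownian motion, with $dH_{ab}\,dH_{cd}=\delta_{ad}\delta_{bc}\,d\tau$. Let $B$ be its strictly lower triangular part plus half its diagonal. Define the lower triangular matrix $L$ by the It\^o equation
\[
dL=\big(dB+\tfrac18d\tau\big)L,\qquad L(0)=I .
\]
Each upper left corner solves a closed linear equation, and $L_{ll}^2=e^{H_{ll}}$.

Let $\Pi_i$ project onto the first $i$ coordinates, and put $Q_i=L^*\Pi_iL$. We have $\Pi_iB=\Pi_iB\Pi_i$. The matrix $dB^*\Pi_i\,dB$ is diagonal, with entries $(i-l+\frac14)\,d\tau$ for $l\le i$ and zero otherwise. It\^o's formula therefore gives
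\begin{equation}\label{closed}
dQ_i=L^*\Pi_i\,dH\,\Pi_iL+\Big(\sum_{l<i}Q_l+\frac12Q_i\Big)d\tau .
\end{equation}
For Hermitian $\phi,\phi'$ the covariation is
\begin{equation}\label{cov}
d\Tr(\phi Q_i)\ d\Tr(\phi'Q_{i'})=\Tr\big(Q_{i\wedge i'}\,\phi\,Q_{i\wedge i'}\,\phi'\big)\,d\tau .
\end{equation}

\subsection{Proofs of Theorem \ref{thmexact} $\mathtt{(i)}$ and Theorem \ref{thmairy}}

For a large real parameter $z$, put $\zeta=z/(z+1)$. In this section $\ell=z(z+1)$. We have
\begin{equation}\label{sums}
\sum_{j\ge1}\zeta^j=z,\qquad\sum_{j\ge1}j\zeta^j=\ell,\qquad\sum_{j\ge1}j^2\zeta^j=(2z+1)\ell .
\end{equation}
With $Q_i=0$ for $i\le0$, define
\begin{equation}\label{triscale}
A_z(t,x)=\zeta^ie^{-(z+1/2)\tau}Q_i(\tau),\qquad t=\frac{(2z+1)\tau}{\ell},\qquad x=\tau-\frac i\ell ,
\end{equation}
and extend it as a step function of $x$. The next two lemmas are proved at the end of this subsection.

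\begin{lemma}\label{trilimit}
As $z\to\infty$, the field $\Gamma_d^*A_z\Gamma_d$ satisfies \eqref{mom} uniformly and converges to $Z^{(d)}$.
\end{lemma}

\begin{lemma}\label{trispec}
Let $e^{\lambda_1(\tau)}\ge\dots\ge e^{\lambda_N(\tau)}$ be the nonzero eigenvalues of $Q_N(\tau)$. Then $\lambda$ has the law of the process in (A1). For $\tau_0>0$, the pair $(\lambda,\Gamma_d^*Q_N\Gamma_d)$ on $[\tau_0,\infty)$ has the law of $(\lambda,\sum_{k\le N}e^{\lambda_k}g_kg_k^*)$, where $g$ is the $N$-flow from $\tau_0$ with $\alpha_k=e^{\lambda_k}$.
\end{lemma}

\begin{proof}[Proofs of Theorem \ref{thmexact} $\mathtt{(i)}$ and Theorem \ref{thmairy}]
Fix $t$ and choose
\[
z+\tfrac12=N^{1/3}/\kappa,\qqu i=N,\qquad \tau=\kappa^2N^{1/3}+x .
\]
As $N\to\infty$, the corresponding point in \eqref{triscale} tends to $(t,x)$. Denote $\spec A_z$ and $\Gamma_d^*A_z\Gamma_d$ at that point by $\alpha^N(x)$ and $Z_N(x)$. By Lemmas \ref{trilimit} and \ref{sample},
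\begin{equation}\label{joint}
(\alpha^N,Z_N)\Longrightarrow\big(\alpha(t,\cdot),Z^{(d)}(t,\cdot)\big)
\end{equation}
in finite-dimensional distributions. Expanding in $(z+\frac12)^{-1}$ gives
\[
-N\log\zeta=\kappa N^{2/3}+\frac{\kappa^3}{12}+O(N^{-2/3}).
\]
Since $\kappa^3/12=t/24$, it follows that
\[
\log\alpha_k^N(x)=\lambda_k(\kappa^2N^{1/3}+x)-2\kappa N^{2/3}-\frac{xN^{1/3}}\kappa-\frac t{24}+O(N^{-2/3}).
\]
Apply Lemma \ref{trispec}, Brownian scaling and (A1) with $y=x/(2\kappa^2)$. The right side converges in law, locally uniformly, to the right side of \eqref{main}. This proves Theorem \ref{thmexact} $\mathtt{(i)}$.

By Lemma \ref{sample}, the spectrum of the brickwork matrix \eqref{scales} has the same limit $\alpha$. All $\alpha_k$ are positive, so taking logarithms proves Theorem \ref{thmairy}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trilimit}]
We check the hypotheses of Lemma \ref{criterion}. Write $S_i$ for the value of $S=\Gamma_d^*A_z\Gamma_d$ at site $i$. By \eqref{closed},
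\begin{equation}\label{Seq}
dS_i=\sum_{j\ge1}\zeta^j(S_{i-j}-S_i)\,d\tau+dR_i ,
\end{equation}
where the $R_i$ are continuous martingales. Let $\nu$ be the probability distribution with $\nu(0)=1/(2z+1)$ and $\nu(j)=2\zeta^j/(2z+1)$ for $j\ge1$. Put $\bar\phi_i=\sum_j\nu(j)\phi_{i+j}$. By \eqref{cov}, the bracket of $\ell^{-1}\sum_i\Tr\phi_i\,dR_i$ is
\begin{equation}\label{tribracket}
\frac{d\tau}{\ell^2}\sum_{i,i'}\zeta^{|i-i'|}\Tr\big(S_{i\wedge i'}\phi_iS_{i\wedge i'}\phi_{i'}\big)
=\frac{dt}{\ell}\sum_i\Tr\big(S_i\phi_iS_i\bar\phi_i\big).
\end{equation}
Let $\gamma_l$ be the $l$th row of $\Gamma_d$, and put $\nu_0(j)=(1-\zeta)\zeta^j$ for $j\ge0$. The initial datum is
\begin{equation}\label{init}
\ell^{-1}S_i(0)=\sum_{1\le l\le i}\nu_0(i-l)\,z^{-1}\zeta^l\,\gamma_l^*\gamma_l .
\end{equation}
The weights $z^{-1}\zeta^l$ sum to one and are spread over a range of order $z=o(\ell)$. By the law of large numbers, the initial measure converges to $I_d\delta_0$.

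For (a) and (b), polarization again reduces to $d=1$. Let $P_t$ be $\ell$ times the transition probability of the walk in \eqref{Seq}, in the coordinates \eqref{triscale}. By \eqref{sums}, its displacement is centered and has variance $t$. So \eqref{fourier} remains true. For $|\theta|\le\pi$,
\[
\sum_{j\ge1}\zeta^j(1-\cos j\theta)=\frac{z(1+\zeta)(1-\cos\theta)}{(1-\zeta)^2+2\zeta(1-\cos\theta)}\ge cz\min(1,z^2\theta^2).
\]
Hence $|\widehat P_t(\xi)|\le e^{-ct\min(\xi^2,z^2)}$ for $|\xi|\le\pi\ell$.

Let $\bar P_t$ be the lattice convolution of $P_t$ with either $\nu$ or $\nu_0$. At $\theta=\xi/\ell$, the characteristic functions of these two distributions are bounded by $C\min(1,z/|\xi|)$. Frequencies $|\xi|>z$ therefore contribute to $\bar P_t$ at most
\[
Cz\log z\;e^{-ctz^2}\le Cz^{-1/4}t^{-3/4}.
\]
The other frequencies are treated as in \eqref{kernel}. For $0<t\le t'\le T$ we get
\begin{equation}\label{trikernel}
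\bar P_t(x)\le Ct^{-3/4},\qquad|\bar P_t(x)-\bar P_{t'}(x')|\le C\big(D^{1/2}+z^{-1/4}\big)t^{-3/4}.
\end{equation}

Write Duhamel's formula as $S(t,x)=\mathcal I(t,x)+\mathcal N[G_{t,x}]$, where now $\mathcal N[G]=\ell^{-1}\sum_i\int G_i\,dR_i$, and put $u=\E\mathcal I$. By \eqref{init}, we have $\|\mathcal I\|_b\le Cu$ and $\int u\,dx=1$. Moreover, $\mathcal I$ obeys both bounds \eqref{trikernel} in $L^b$.

Let $f(t)$ be the supremum of $\|S\|_b^2/u$ over the sites $1\le i\le i_0$. It is locally bounded, and these sites form a closed system. For $G$ supported on $i\le i_0$, the Burkholder--Davis--Gundy inequality and \eqref{tribracket} give
\begin{equation}\label{trinoise}
\|\mathcal N[G]\|_b^2\le C\int f(s)\,\sup_y|\bar G(s,y)|\int|G(s,y)|\,u(s,y)\,dy\,ds .
\end{equation}
Thus $f(t)\le Ct^{-3/4}+C\int_0^t(t-s)^{-3/4}f(s)\,ds$. It follows that $f(t)\le Ct^{-3/4}$, uniformly in $z$ and $i_0$, which proves (a). Applying \eqref{trinoise} and \eqref{trikernel} to $G_{t',x'}-G_{t,x}$ gives the same two integrals as in Section \ref{sec21}, with $D^{1/2}+z^{-1/4}$ in place of $D^{1/2}$. This proves (b).

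For (c), take $\phi_i=\phi(\tau-i/\ell)$. By \eqref{sums},
\[
\frac{d\tau}{dt}\Big(\phi'(x)+\sum_{j\ge1}\zeta^j\big(\phi(x-j/\ell)-\phi(x)\big)\Big)=\frac12\phi''(x)+O(z^{-1}),\qquad\bar\phi=\phi+O(z^{-1}),
\]
uniformly in $x$. Together with (a), \eqref{tribracket} and the convergence of the initial measure, this identifies the drift and the bracket. The $L^4$ bound follows from \eqref{trinoise}. Lemma \ref{criterion} and uniqueness finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trispec}]
The law of $\lambda$ goes back to \cite{ABJ}. We include the argument because we also need the eigenvectors.

Regard $Q=Q_N$ as an $N\times N$ matrix, fix a horizon $T$, and put $\rho_l=\frac{N+1}2-l$. Let $\widetilde{\mathbb P}$ be the law under which $H_{ll}$ has drift $-\rho_l$ for $l\le N$. The drift in \eqref{closed} is $L^*\operatorname{diag}(N-l+\frac12)L$, and $N-l+\frac12-\rho_l=\frac N2$. By the polar decomposition of $L$, under $\widetilde{\mathbb P}$,
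\[
dQ=Q^{1/2}\,d\widetilde H\,Q^{1/2}+\tfrac N2Q\,d\tau,\qquad Q(0)=I,
\]
for a Hermitian Brownian motion $\widetilde H$. This is Brownian motion on $GL_N(\mathbb C)/U(N)$. The law of its path is invariant under conjugation by a fixed unitary matrix.

At positive times its eigenvalues are distinct, and It\^o's formula gives the standard decomposition into eigenvalues and unit eigenvectors $w_k$ (see \cite{NRW,JO}):
\[
d\lambda_k=d\beta_{kk}+\frac12\sum_{l\ne k}\coth\frac{\lambda_k-\lambda_l}2\,d\tau,\qquad
dw_k=\sum_{l\ne k}\Big(\omega_{kl}w_l\,d\beta_{lk}-\frac12\omega_{kl}^2w_k\,d\tau\Big).
\]
Here $\beta$ is a Hermitian Brownian motion and $\omega$ is formed from $\alpha_k=e^{\lambda_k}$. The first equation is autonomous. So the off-diagonal increments of $\beta$ after $\tau_0$ are independent of $\lambda$. Under $\widetilde{\mathbb P}$, the vectors $g_k=\Gamma_d^*w_k$ therefore form the $N$-flow.

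By the Cameron--Martin formula,
\[
\frac{d\mathbb P}{d\widetilde{\mathbb P}}=e^{T|\rho|^2/2}\prod_{l=1}^Ne^{\rho_lH_{ll}(T)}=e^{T|\rho|^2/2}\prod_{k=1}^N\mathsf d_k(Q(T))^{\,k-\frac{N+1}2}.
\]
Here $\mathsf d_k(Q)=L_{N+1-k,N+1-k}^2$ is the ratio of the lower right principal minors of $Q$ of orders $k$ and $k-1$. The Gelfand--Naimark formula (\cite{GN}; see also \cite[Section 1.5]{Ahn}) states that
\[
\int_{U(N)}\prod_k\mathsf d_k(UQU^*)^{s_k-N+k}\,dU=\Big(\prod_{j<N}j!\Big)\frac{\det(e^{s_k\lambda_l})}{\prod_{k<l}(s_k-s_l)(e^{\lambda_k}-e^{\lambda_l})}.
\]
When all $s_k$ tend to $(N-1)/2$, the right side becomes
\[
\Phi(\lambda)=\prod_{k<l}\frac{\lambda_k-\lambda_l}{2\sinh\frac12(\lambda_k-\lambda_l)}.
\]
Hence, for conjugation-invariant functionals of the path of $Q$, the density can be replaced by $e^{T|\rho|^2/2}\Phi(\lambda(T))$. Every functional of $(\lambda,\Gamma_d^*Q\Gamma_d)$ becomes such a functional after averaging over $\Gamma$.

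The new density depends only on $\lambda$. It therefore preserves the conditional law of the flow. By Girsanov's theorem it adds $\partial_k\log\Phi$ to the drift of $\lambda_k$, which becomes $\sum_{l\ne k}(\lambda_k-\lambda_l)^{-1}$. This is Dyson's equation for the process in (A1).
\end{proof}

\subsection{Proofs of Theorem \ref{thmexact} $\mathtt{(ii)}$, $\mathtt{(iii)}$ and Corollary \ref{corkpz}}

We must show that eigenvectors of very large index have little influence on those of small index. Fix $J=[x_0,x_1]$, and let $v^K$ solve
\begin{equation}\label{veq}
\frac{dv_k^K}{dx}=\sum_{l\ne k}\omega_{kl}^2\,(v_l^K-v_k^K),\quad v_k^K(x_0)=0\quad(k\le K),\qquad v_k^K\equiv1\quad(k>K).
\end{equation}
This is an analogue of the one-particle eigenvector moment flow of Bourgade and Yau \cite{BY}. The maximum principle gives $0\le v^{K+1}\le v^K\le1$. We prove the following lemma at the end of the subsection.

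\begin{lemma}\label{noexplosion}
If $\alpha$ has the law \eqref{main}, then almost surely $v_k^K(x)\to0$ as $K\to\infty$, for all $k$ and $x\in J$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmexact} $\mathtt{(ii)}$ and $\mathtt{(iii)}$]
Couple the spectra so that $\alpha_k^N\to\alpha_k$ uniformly on $J$ for each $k$, almost surely. By Lemma \ref{trilimit} with $d=1$, and by (A2),
\[
\E\sum_k\alpha_k^N(x)\longrightarrow\E Z^{(1)}(t,x)=\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}}=\E\sum_k\alpha_k(x).
\]
Scheff\'e's lemma gives
\begin{equation}\label{scheffe}
\E\sum_k|\alpha_k^N(x)-\alpha_k(x)|\to0,
\end{equation}
pointwise and boundedly on $J$.

The matrix $(\omega_{kl}\,d\beta_{lk})$ is skew-Hermitian, and the drift in \eqref{flow} is its It\^o correction. So the flow multiplies $(g_1,\dots,g_K)$ on the right by a unitary matrix independent of the initial vectors. At each fixed $x$, the $g_k^K(x)$ are therefore independent standard Gaussian vectors, independent of the spectrum.

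A common factor in the $\alpha_k$ does not affect $\omega$. By Lemma \ref{trispec} we may thus realize $Z_N$ as $\sum_{k\le N}\alpha_k^Ng_kg_k^*$, where $g$ is the $N$-flow for $\alpha^N$. Let $\tilde g$ be the $K$-flow for $\alpha^N$, with the same noise and initial vectors, and put $Z_{N,K}=\sum_{k\le K}\alpha_k^N\tilde g_k\tilde g_k^*$. For $k\le K$ define
\[
y_k=\frac1{2d}\E\big[|g_k-\tilde g_k|^2\mid\alpha^N\big]=1-\frac1d\Re\,\E\big[g_k^*\tilde g_k\mid\alpha^N\big].
\]
With $\omega$ formed from $\alpha^N$, It\^o's formula gives
\[
y_k'=\sum_{l\le K,\,l\ne k}\omega_{kl}^2(y_l-y_k)+\frac12\sum_{K<l\le N}\omega_{kl}^2(1-y_k),\qquad y_k(x_0)=0 .
\]
The maximum principle yields $y_k\le v_k^{K,N}$, where $v^{K,N}$ solves \eqref{veq} for $\alpha^N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{trunc}
\E\big[|Z_N(x)-Z_{N,K}(x)|\ \big|\ \alpha^N\big]\le3d\sum_k\alpha_k^N(x)\sqrt{v_k^{K,N}(x)} .
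\end{equation}

Fix $K$ and let $N\to\infty$. Each $\omega_{kl}$ converges uniformly on $J$, because the limiting lines do not meet. For $k\le K<l$,
\[
\omega_{kl}^2\le\alpha_l^N\,\frac{\alpha_k^N}{(\alpha_k^N-\alpha_{K+1}^N)^2}.
\]
By \eqref{scheffe}, all coefficients of the finite linear system \eqref{veq} converge in $L^1(J)$, in probability. Hence the right side of \eqref{trunc} converges in probability to $3d\sum_k\alpha_k(v_k^K)^{1/2}$. By Lemma \ref{noexplosion}, this tends to zero almost surely as $K\to\infty$.

For fixed $K$, stability of the linear equation \eqref{flow} gives $Z_{N,K}\to\sum_{k\le K}\alpha_kg_k^K(g_k^K)^*$ in probability. Combining these two approximations with \eqref{joint} proves $\mathtt{(ii)}$.

Since $x_0$ is arbitrary, the conditional law of $Z^{(d)}(t,x)$ given $\alpha(t,\cdot)$ is that of $\sum_k\alpha_k(x)g_kg_k^*$, with independent standard Gaussian $g_k$. Gaussian integration gives \eqref{laplace}. Its expectation is a multiplicative statistic of the Airy point process, and so equals the stated Fredholm determinant.
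\end{proof}

\begin{proof}[Proof of Corollary \ref{corkpz}]
Define $\A$ from $\alpha(t,\cdot)$ by equality in \eqref{main}. Let $a_1>a_2>\cdots$ be the Airy points, and let $\mathcal E_k$ be independent exponential variables of mean one, independent of the $a_k$. By \eqref{laplace},
\[
h(t,2\kappa^2y)+\frac t{24}-\kappa\A_1(y)\ \overset{\rm law}{=}\ \log\sum_ke^{-\kappa(a_1-a_k)}\mathcal E_k .
\]
The right side is integrable at $\kappa=1$, by (A2) and $\E|a_1|<\infty$. It decreases to $\log\mathcal E_1$ as $\kappa\to\infty$. This proves the bound. The mean of the left side does not depend on the coupling and tends to $\E\log\mathcal E_1\ne0$, which proves optimality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noexplosion}]
By (A3), $\sum_{l\neq k}\omega_{kl}^2$ is bounded on $J$ for each $k$. So $v=\lim v^K$ solves the differential equation in \eqref{veq} for every $k$, with $v(x_0)=0$ and $0\le v\le1$. We show that $v=0$.

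Let $K$ be a power of $4$ and put $\chi_k=\min\{1,(2-k/K)_+\}$. Since $\omega_{kl}^2$ is symmetric,
\begin{equation}\label{energy}
\frac d{dx}\sum_k\chi_k^2v_k^2=-\sum_{k\ne l}\omega_{kl}^2(v_k-v_l)(\chi_k^2v_k-\chi_l^2v_l)\le\sum_{k\ne l}\omega_{kl}^2(\chi_k-\chi_l)^2v_kv_l .
\end{equation}
Put $F_K=\sup_J\sum_{k\le K}v_k^2$, so that $F_K\le K$. Separate the pairs with $k,l\le4K$ in \eqref{energy} and integrate. This gives
\begin{equation}\label{iterate}
F_K\le\delta_KF_{4K}+\epsilon_K,
\end{equation}
where
\[
\delta_K=\int_J\max_{k\le4K}\sum_{l\le4K,\,l\ne k}\omega_{kl}^2\frac{(k-l)^2}{K^2}\,dx,\qquad
\epsilon_K=2\int_J\sum_{k\le2K,\ l>4K}\omega_{kl}^2\,dx .
\]
For large $K$, (A3) bounds each summand in $\epsilon_K$ by $e^{-cl^{2/3}}$. Hence $\epsilon_K\to0$ almost surely.

To bound $\delta_K$, use $\omega_{kl}^2\le\kappa^{-2}(\A_k-\A_l)^{-2}$ and Jensen's inequality in the form
\[
\frac{(l-k)^2}{(\A_k-\A_l)^2}\le\frac1{l-k}\sum_{j=k}^{l-1}(\A_j-\A_{j+1})^{-2},\qquad k<l .
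\]
Let $\Sigma_R(x)$ be the sum of $(a-a')^{-2}$ over distinct points $a,a'\ge-R$ of $\{\A_k(y)+y^2\}$, where $y=x/(2\kappa^2)$. Take $R=C_0K^{2/3}$ with a large absolute constant $C_0$. By (A3), almost surely for large $K$,
\begin{equation}\label{deltaK}
\delta_K\le CK^{-2}\log K\int_J\Sigma_R(x)\,dx .
\end{equation}

Write $K_{\mathtt{Ai}}(a,a')=\langle e_a,e_{a'}\rangle$, where $e_a=\mathrm{Ai}(a+\cdot)\in L^2(0,\infty)$. For $a\ge-R$, the standard bounds on $\mathrm{Ai}$ and $\mathrm{Ai}'$ give $\|e_a\|^2\le CR^{1/2}$ and $\|\partial_ae_a\|^2\le CR^{3/2}$. For $a,a'\ge-R$, the two-point correlation function therefore satisfies
\[
\|e_a\|^2\|e_{a'}\|^2-\langle e_a,e_{a'}\rangle^2\le\|e_a\|^2\|e_a-e_{a'}\|^2\le C\|e_a\|^2\min\{R^{1/2},R^{3/2}(a-a')^2\}.
\]
Divide by $(a-a')^2$ and integrate. Since $\int_{-R}^\infty\|e_a\|^2da\le CR^{3/2}$, we get $\E\Sigma_R(x)\le CR^{5/2}$. The right side of \eqref{deltaK} thus has expectation $O(K^{-1/3}\log K)$, which is summable over powers of $4$. So $\delta_K\to0$ almost surely.

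For all large $K$ we now have $\delta_K\le1/8$. Iterating \eqref{iterate} gives
\[
F_K\le8^{-j}4^jK+2\sup_{i\ge0}\epsilon_{4^iK}\qquad\text{for every }j .
\]
Letting $j\to\infty$ and then $K\to\infty$ shows that $F_K\to0$. Since $F_K$ is nondecreasing in $K$, it vanishes identically.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ahn} A. Ahn, Extremal singular values of random matrix products and Brownian motion on $GL(N,\mathbb C)$, Probab. Theory Related Fields 187 (2023); arXiv:2201.11809.
\bibitem{ABK} G. Akemann, Z. Burda, M. Kieburg, From integrable to chaotic systems: universal local statistics of Lyapunov exponents, EPL 126 (2019).
\bibitem{AKQ} T. Alberts, K. Khanin, J. Quastel, The intermediate disorder regime for directed polymers in dimension $1+1$, Ann. Probab. 42 (2014).
\bibitem{ACQ} G. Amir, I. Corwin, J. Quastel, Probability distribution of the free energy of the continuum directed random polymer in $1+1$ dimensions, Comm. Pure Appl. Math. 64 (2011).
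\bibitem{ABJ} J.-P. Anker, P. Bougerol, T. Jeulin, The infinite Brownian loop on a symmetric space, Rev. Mat. Iberoamericana 18 (2002).
\bibitem{ABO} J. Arista, E. Bisi, N. O'Connell, Matrix Whittaker processes, Probab. Theory Related Fields 187 (2023).
\bibitem{BO} G. Barraquand, Z. Ouyang, Stationary inverse-Wishart polymers, preprint (2025).
\bibitem{BS} S. Berezin, E. Strahov, Last-passage percolation and product-matrix ensembles, arXiv:2503.22801.
\bibitem{BeG} L. Bertini, G. Giacomin, Stochastic Burgers and KPZ equations from particle systems, Comm. Math. Phys. 183 (1997).
\bibitem{BG} A. Borodin, V. Gorin, Moments match between the KPZ equation and the Airy point process, SIGMA 12 (2016), 102.
\bibitem{BY} P. Bourgade, H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, Comm. Math. Phys. 350 (2017).
\bibitem{CD} L. Chen, R. C. Dalang, Moments and growth indices for the nonlinear stochastic heat equation with rough initial conditions, Ann. Probab. 43 (2015).
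\bibitem{CG} I. Corwin, Y. Gu, Kardar--Parisi--Zhang equation and large deviations for random walks in weak random environments, J. Stat. Phys. 166 (2017).
\bibitem{CH} I. Corwin, A. Hammond, Brownian Gibbs property for Airy line ensembles, Invent. Math. 195 (2014).
\bibitem{DOV} D. Dauvergne, J. Ortmann, B. Vir\'ag, The directed landscape, Acta Math. 229 (2022); arXiv:1812.00309.
\bibitem{DV} D. Dauvergne, B. Vir\'ag, Bulk properties of the Airy line ensemble, Ann. Probab. 49 (2021).
\bibitem{GN} I. M. Gelfand, M. A. Naimark, Unitary representations of the classical groups, Trudy Mat. Inst. Steklov 36 (1950).
\bibitem{GS} V. Gorin, S. Sodin, The KPZ equation and moments of random matrices, Zh. Mat. Fiz. Anal. Geom. 14 (2018).
\bibitem{GL} Y. Gu, D.-Z. Liu, Local statistics of singular values for products of truncated unitary matrices, arXiv:2506.14193.
\bibitem{He} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, 1981.
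\bibitem{JO} L. Jones, N. O'Connell, Weyl chambers, symmetric spaces and number variance saturation, ALEA 2 (2006).
\bibitem{KL} A. Krajenbrink, P. Le Doussal, Integrable matrix probabilistic diffusions and the matrix stochastic heat equation, preprint (2024).
\bibitem{LWW} D.-Z. Liu, D. Wang, Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices, Comm. Math. Phys. 399 (2023).
\bibitem{My} L. Mytnik, Uniqueness for a mutually catalytic branching model, Probab. Theory Related Fields 112 (1998).
\bibitem{NRW} J. R. Norris, L. C. G. Rogers, D. Williams, Brownian motions of ellipsoids, Trans. Amer. Math. Soc. 294 (1986).
\bibitem{Ok} A. Okounkov, Generating functions for intersection numbers on moduli spaces of curves, Int. Math. Res. Not. (2002).
\bibitem{OV} G. Olshanski, A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, Amer. Math. Soc. Transl. Ser. 2, 175 (1996).
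\bibitem{PS} M. Pr\"ahofer, H. Spohn, Scale invariance of the PNG droplet and the Airy process, J. Stat. Phys. 108 (2002).
\bibitem{QS} J. Quastel, S. Sarkar, Convergence of exclusion processes and the KPZ equation to the KPZ fixed point, J. Amer. Math. Soc. 36 (2023).
\bibitem{SS} T. Sasamoto, H. Spohn, One-dimensional Kardar--Parisi--Zhang equation: an exact solution and its universality, Phys. Rev. Lett. 104 (2010).
\bibitem{Vi} B. Vir\'ag, The heat and the landscape I, arXiv:2008.07241.
\bibitem{Wu} X. Wu, The KPZ equation and the directed landscape, arXiv:2301.00547.
\end{thebibliography}

\end{document}
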